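\documentclass[twoside,12pt]{article}
\usepackage{amsmath,amssymb,cite}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}{\par\noindent\textbf{Proof.} }{\hfill$\square$\par\medskip}
\def\Re{\mathop{\rm Re}}
\def\Im{\mathop{\rm Im}}
\def\interna{\mathop{\rm int}}

\title{Sharp growth conditions for maximal monotone\\
perturbations of conserved phase field systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a conserved phase field system in a smooth bounded domain. Its energy balance contains a feedback $A(a\chi+b\varphi-\kappa^*)$, where $\chi$ is the temperature, $\varphi$ is the phase, and $A$ is maximal monotone in $L^2$ with $0\in A(0)$. Solutions are known to exist if $A$ grows at most linearly. We allow the growth $(1+\|x\|)g(\|x\|)$, with $g\ge1$ nondecreasing. We prove that the system is solvable for all such operators, all admissible potentials and all data if and only if $\int_1^\infty r^{-1}g(r)^{-\alpha}\,dr=\infty$, where $\alpha\in\{0,\frac12,\frac23,1\}$ depends explicitly on $(a,b)\neq(0,0)$. For $a>0$, arbitrary growth is allowed exactly when $b\le a(\ell+1/\gamma)$, where $\ell$ and $\gamma$ are the coupling constants. Whenever the integral converges, we construct, for the zero potential, a strongly monotone feedback that makes a smooth solution blow up in finite time. For $a>0$, $b>a(\ell+1/\gamma)$ and the quartic double-well potential, we show that the critical power growth of $A$ is exactly cubic.

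\vspace{2mm}
\noindent\textbf{AMS (MOS) subject classification:} 35K61, 35K25, 35B44, 47H05, 80A22.
\end{abstract}

\section{Introduction}

The Cahn--Hilliard equation \cite{CH} is the classical model for the separation of a binary mixture. Coupled with an energy balance, it becomes the conserved phase field system of Caginalp \cite{Cag}. Motivated by sliding mode control, Colturato \cite{Col} added a feedback term to this system and studied the problem
\begin{gather}
\partial_t(\chi+\ell\varphi)-\Delta\chi+\zeta=f\quad\text{in }Q:=\Omega\times(0,T),\label{p1}\\
\partial_t\varphi-\Delta\mu=0\quad\text{in }Q,\label{p2}\\
\mu=-\nu\Delta\varphi+\xi+\pi(\varphi)-\gamma\chi,\qquad \xi\in\beta(\varphi)\quad\text{in }Q,\label{p3}\\
\zeta(t)\in A(\kappa(t))\quad\text{for a.e. }t\in(0,T),\qquad \kappa:=a\chi+b\varphi-\kappa^*,\label{p4}\\
\partial_{\bf n}\chi=\partial_{\bf n}\varphi=\partial_{\bf n}\mu=0\quad\text{on }\partial\Omega\times(0,T),\label{p5}\\
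\chi(0)=\chi_0,\qquad\varphi(0)=\varphi_0\quad\text{in }\Omega.\label{p6}
\end{gather}
The unknowns are the relative temperature $\chi$, the order parameter $\varphi$ and the chemical potential $\mu$. The constants $\ell,\nu,\gamma$ are positive, $a$ and $b$ are real, and $\beta+\pi$ is the possibly multivalued derivative of a potential $\mathcal W$. The operator $A$ is maximal monotone in $H=L^2(\Omega)$, with $0\in A(0)$. The existence theorem of \cite{Col} holds for all $a$ and $b$ under the hypothesis
\begin{equation}\label{lin}
\|v\|_H\le C(1+\|x\|_H)\quad\text{whenever }v\in Ax.
\end{equation}

The same bound is assumed in \cite{Col0} for the nonconserved system and in \cite{CC} for a system with an entropy balance. It covers the sign-type control laws of \cite{BCGMR,CGM,CM}. However, it excludes superlinear feedbacks, which are used to make the reaching time bounded independently of the initial state (see \cite{LRC} for abstract equations with a monotone generator). Since monotone terms usually help a priori estimates, one may suspect that \eqref{lin} is only technical, at least for $a>0$. We know of no earlier result that removes it for \eqref{p1}--\eqref{p6}, or that shows that some restriction is needed.

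In this paper we determine how far \eqref{lin} can be relaxed. Multiply its right-hand side by $g(\|x\|_H)$, where $g\ge1$ is nondecreasing, and for $(a,b)\ne(0,0)$ set
\begin{equation}\label{alpha}
\alpha:=\begin{cases}
0&\text{if }a>0,\ b\le a(\ell+1/\gamma),\\
1/2&\text{if }a>0,\ b>a(\ell+1/\gamma),\\
2/3&\text{if }a=0,\ b\neq0,\\
1&\text{if }a<0.
\end{cases}
\end{equation}
We prove that, in a smooth domain, the existence theorem remains valid for all the potentials and data of \cite{Col} if and only if
\begin{equation}\label{osg}
\int_1^\infty\frac{dr}{r\,g(r)^\alpha}=+\infty.
\end{equation}
In the first case of \eqref{alpha}, it is therefore enough that $A$ be bounded on bounded sets. In the other three cases the growths $r\log^2r$, $r\log^{3/2}r$ and $r\log r$, respectively, are allowed, and no higher power of the logarithm is.

The counterexamples behind this statement use $\mathcal W=0$. A coercive potential can tolerate more, but in the second case of \eqref{alpha} no polynomial one prevents blow-up. If its degree is $q+1\ge4$, solutions exist for growth $r^q$, and blow-up occurs for an operator of growth $r^{q+o(1)}$. For the usual double well $\frac14(\varphi^2-1)^2$ the critical exponent is thus $3$. Our operators are nonlocal, as \cite{Col} permits. We do not claim that the same thresholds are sharp within smaller classes, such as subdifferentials or pointwise graphs.

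Let us explain informally the value $\ell+1/\gamma$. Take $a=1$ and suppose that the solution oscillates very fast in time. Then $\varphi$ is much smaller than $\chi$, while $\partial_t\varphi\approx-\gamma\Delta\chi$. Hence \eqref{p1} reads approximately
\begin{equation}\label{delta}
\partial_t\kappa-\delta\Delta\kappa+\zeta\approx f,\qquad\text{where}\quad\delta:=1-\gamma(b-\ell).
\end{equation}
For $b>\ell+1/\gamma$ this is a backward heat equation. A monotone operator can sustain the oscillation through its skew-symmetric part. When $\mathcal W=0$, a gain of order $\lambda^2$ produces growth at a rate of order $\lambda$ on the length scale $\lambda^{-1/2}$, which accounts for the exponent $1/2$.

To turn this into a proof, we place rotating waves in disjoint shrinking balls and let each wave switch on the feedback for the next one. The main difficulty is to do so with one time-independent monotone operator of optimal growth. For this we use the link between monotone extensions and Kirszbraun's theorem, which goes back to Minty \cite{Min}. The idea of designing a nonlinearity that runs a cascade of ever faster stages appears in Tao's work on averaged Navier--Stokes equations \cite{Tao}. Apparently dissipative terms are known to cause blow-up in other settings: see \cite{MNY} for diffusion and \cite{NW} for inward linear perturbations of ordinary differential systems.

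Section 2 contains the assumptions and the statements. Existence is proved in Sections 3 and 4. Sections 5 and 6 prepare the two ingredients of the counterexamples, which are assembled in Section 7.

\section{Main results}

\subsection{Preliminary assumptions}

Throughout, $\Omega\subset\mathbb R^3$ is a bounded connected open set with smooth boundary, and $T>0$ is arbitrary. We put
\[
H=L^2(\Omega),\qquad V=H^1(\Omega),\qquad W=\{v\in H^2(\Omega):\partial_{\bf n}v=0\text{ on }\partial\Omega\}.
\]
We write $\|\cdot\|$ and $(\cdot,\cdot)$ for $L^2$ norms and products, and $\langle\cdot,\cdot\rangle$ for the duality between $V^*$ and $V$. We fix $\ell,\nu,\gamma>0$ and $(a,b)\ne(0,0)$, and define $\alpha$ by \eqref{alpha}.

As in \cite{Col}, a potential $\mathcal W=\widehat\beta+\widehat\pi$ is admissible if
\begin{equation}\label{pot}
\begin{gathered}
\widehat\beta:\mathbb R\to[0,+\infty]\text{ is convex and l.s.c.},\quad\widehat\beta(0)=0,\quad\beta:=\partial\widehat\beta,\\
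\widehat\pi\in C^1(\mathbb R),\quad\pi:=\widehat\pi'\text{ is Lipschitz continuous}.
\end{gathered}
\end{equation}
This includes every polynomial of even degree with positive leading coefficient. With $m_0$ denoting the mean value of $\varphi_0$, the data satisfy
\begin{equation}\label{data}
\begin{gathered}
f\in L^2(0,T;H),\quad\kappa^*\in W,\quad\chi_0\in H,\\
\varphi_0\in V,\quad\widehat\beta(\varphi_0)\in L^1(\Omega),\quad m_0\in\interna D(\beta).
\end{gathered}
\end{equation}

\subsection{Operators}

\paragraph{The class $\mathcal M(g)$.}
The letter $g$ always denotes a nondecreasing function from $[0,\infty)$ to $[1,\infty)$. We write $A\in\mathcal M(g)$ if $A$ is maximal monotone in $H$, $0\in A(0)$ and, for some $C_A\ge1$,
\begin{equation}\label{growth}
\|v\|\le C_A(1+\|x\|)\,g(\|x\|)\quad\text{whenever }v\in Ax.
\end{equation}
An operator satisfies \eqref{growth} for some $g$ exactly when it is bounded on bounded sets.

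\paragraph{Lipschitz extensions.}
We use Kirszbraun's theorem in the following form \cite{Kir,Val}: a Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same Lipschitz constant.

\subsection{Setting of the problem and results}

By a solution of Problem $(P)$ we mean a triplet $(\chi,\varphi,\mu)$ with
\begin{gather*}
\chi\in H^1(0,T;V^*)\cap L^\infty(0,T;H)\cap L^2(0,T;V),\\
\varphi\in H^1(0,T;V^*)\cap L^\infty(0,T;V)\cap L^2(0,T;W),\qquad\mu\in L^2(0,T;V),
\end{gather*}
that satisfies \eqref{p1}--\eqref{p6} for some $\xi,\zeta\in L^2(0,T;H)$. Equations \eqref{p1}--\eqref{p2}, with their boundary conditions, hold in $V^*$. Note that $\chi,\varphi\in C^0([0,T];H)$. The result we take from \cite[Sections 2.3 and 5]{Col} is that \emph{under \eqref{pot}--\eqref{data}, Problem $(P)$ has a solution for every $A\in\mathcal M(1)$.}

\begin{theorem}[Existence]\label{T1}
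Assume \eqref{pot}--\eqref{data} and \eqref{osg}. Then Problem $(P)$ has a solution for every $A\in\mathcal M(g)$. If $a\ge0$ and $D(\beta)$ is bounded, the same is true without \eqref{osg}.
\end{theorem}

The last assertion covers the logarithmic and double obstacle potentials. Next, let $f=0$ and $\kappa^*=0$, and let $\mathcal W$ be zero or an admissible polynomial. We call a single-valued operator $A:H\to H$ \emph{explosive} if the following hold:
\begin{itemize}
\item $A$ is strongly monotone, Lipschitz continuous on bounded sets, and $A(0)=0$;
\item for some $T^*\in(0,T)$, the system \eqref{p1}--\eqref{p5} has a solution $\chi,\varphi,\mu\in C^\infty(\overline\Omega\times[0,T^*))$ with $\|\kappa(t)\|\to\infty$ as $t\nearrow T^*$.
\end{itemize}
Such an operator is maximal monotone. By the uniqueness Lemma \ref{Luniq} below, Problem $(P)$ with the initial values of this smooth solution has no solution on $[0,T]$.

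\begin{theorem}[Blow-up]\label{T2}
Assume that \eqref{osg} fails, and let $\mathcal W=0$, $f=0$, $\kappa^*=0$. Then $\mathcal M(g)$ contains an explosive operator.
\end{theorem}

\begin{theorem}[Polynomial potentials]\label{T3}
Let $a>0$ and $b>a(\ell+1/\gamma)$. Let $\mathcal W$ be a polynomial of even degree $q+1\ge4$ with positive leading coefficient.
\begin{itemize}
\item[\rm(i)] Assume \eqref{data}. If $A$ is maximal monotone, $0\in A(0)$ and $\|v\|\le C(1+\|x\|)^q$ whenever $v\in Ax$, then Problem $(P)$ has a solution.
\item[\rm(ii)] Let $f=0$ and $\kappa^*=0$. There is an explosive operator $A$ such that, for every $p>q$, one has $\|Ax\|\le C_p(1+\|x\|)^p$ on $H$ for some constant $C_p$.
\end{itemize}
\end{theorem}

\paragraph{Change of variables.}
If $a>0$, we may replace $a$, $b$, $\kappa^*$, $A$, $g$ by $1$, $b/a$, $\kappa^*/a$, $A(a\,\cdot)$, $g(a\,\cdot)$ without affecting the statements. From now on $a>0$ therefore means $a=1$. With $\delta$ as in \eqref{delta}, we then have $\alpha=0$ if $\delta\ge0$, and $\alpha=1/2$ if $\delta<0$.

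\section{Existence - The truncated problem}

\paragraph{Truncation of $A$.}
Let $A\in\mathcal M(g)$, $R>\|a\chi_0+b\varphi_0-\kappa^*\|$ and $M>C_A(1+R)g(R)$. Let $N_M$ be the normal cone operator of the closed ball of radius $M$ in $H$, and set
\[
A_R:=(A^{-1}+N_M)^{-1}.
\]
Since $0\in D(A^{-1})\cap\interna D(N_M)$, the sum is maximal monotone. Its domain is bounded, so it is surjective (see \cite[Chapter II]{Bre} for both facts). Hence $A_R\in\mathcal M(1)$ and $D(A_R)=H$. We claim that
\begin{equation}\label{trunc}
A_Rx\subset Ax\quad\text{if }\|x\|\le R.
\end{equation}
Indeed, $v\in A_Rx$ gives $v\in A(x-sv)$ for some $s\ge0$, with $s=0$ if $\|v\|<M$. Monotonicity yields $(v,x-sv)\ge0$, whence $\|x-sv\|\le\|x\|\le R$. By \eqref{growth} we get $\|v\|<M$, so $s=0$. As $R$ is arbitrary, \eqref{trunc} also shows that $D(A)=H$.

By \cite{Col}, the problem with $A_R$ in place of $A$ has a solution. Let $T_R\in(0,T]$ be the largest time such that $\|\kappa\|\le R$ on $[0,T_R]$. On this interval the solution satisfies \eqref{p4}. Put
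\[
J(\varphi):=\frac\nu2\|\nabla\varphi\|^2+\int_\Omega\widehat\beta(\varphi),\qquad
Y:=1+\|\chi\|^2+\|\varphi\|^2+J(\varphi).
\]
To prove existence, \emph{it suffices to bound $Y$ on $[0,T_R]$ independently of $R$}, for then $T_R=T$ when $R$ is large. In this section and the next, $c$ denotes positive constants that depend on the structure and the data, but neither on $R$ nor on the parameter $\Lambda$ used below.

\paragraph{Energy relations.}
We abbreviate
\begin{gather*}
w:=\mu+\gamma\chi,\qquad u:=b\varphi-\kappa^*,\qquad\eta:=\chi+\ell\varphi,\\
\mathcal J:=J(\varphi)+\int_\Omega\widehat\pi(\varphi),\qquad
\mathcal E:=\frac12\|\chi\|^2+\frac\ell\gamma\mathcal J,
\end{gather*}
and note that $|\mathcal J-J(\varphi)|\le c(1+\|\varphi\|^2)$.

Extended by $+\infty$, the functional $J$ is convex and l.s.c.\ on $V^*$. For a.e.\ $t$, the function $w-\pi(\varphi)=-\nu\Delta\varphi+\xi\in L^2(0,T;V)$ is a subgradient of $J$ at $\varphi$ in the duality between $V^*$ and $V$. By the chain rule \cite[Lemme 3.3]{Bre} in the Hilbert space $V^*$, the function $J(\varphi)$ is absolutely continuous. So are $Y$ and $\mathcal J$, and
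\begin{equation}\label{I1}
\mathcal J'=\langle\partial_t\varphi,w\rangle=-(\nabla\mu,\nabla w).
\end{equation}
Testing \eqref{p1} by $\chi$ and adding $\ell/\gamma$ times \eqref{I1}, we obtain
\begin{equation}\label{I2}
\mathcal E'+\|\nabla\chi\|^2+\frac\ell\gamma\|\nabla\mu\|^2=(f-\zeta,\chi).
\end{equation}

We also have $(\xi,\Delta\varphi)\le0$. This is clear with a Yosida approximation of $\beta$ in place of $\xi$, and it follows for the minimal section $\beta^0(\varphi)$ by dominated convergence. Moreover, $\xi=\beta^0(\varphi)$ outside countably many level sets of $\varphi$, on which $\Delta\varphi=0$ a.e. Now \eqref{p2} gives $\frac12\frac d{dt}\|\varphi\|^2=(\mu,\Delta\varphi)$, so \eqref{p3} and Young's inequality yield
\begin{equation}\label{I3}
\frac d{dt}\|\varphi\|^2+\nu\|\Delta\varphi\|^2\le cY.
\end{equation}

\section{Existence - Global a priori estimates}

Here we prove Theorem \ref{T1} and Theorem \ref{T3}(i). All estimates refer to $[0,T_R]$.

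\paragraph{First a priori estimate.}
Let $\alpha=0$, so that $a=1$ and $\delta\ge0$. From \eqref{p1}--\eqref{p2} we find
\[
\partial_t\kappa-\gamma^{-1}\Delta(w-\delta\mu)+\zeta=f,\qquad\gamma\kappa=w-\mu+\gamma u.
\]
We test by $\gamma^2\kappa$ and use \eqref{I1} and $(\zeta,\kappa)\ge0$. This gives
\[
\frac d{dt}\Big(\frac{\gamma^2}2\|\kappa\|^2+(1+\delta)\mathcal J\Big)+\|\nabla w\|^2+\delta\|\nabla\mu\|^2
\le\gamma^2(f,\kappa)-\gamma(\nabla w-\delta\nabla\mu,\nabla u).
\]
The right-hand side is at most $\|\nabla w\|^2+\delta\|\nabla\mu\|^2+\|f\|^2+cY$, also when $\delta=0$. For a large constant $K$, the quantity
\[
\frac{\gamma^2}2\|\kappa\|^2+(1+\delta)\mathcal J+K(1+\|\varphi\|^2)
\]
is comparable to $Y$. By \eqref{I3} its derivative is at most $\|f\|^2+cY$. The Gronwall lemma gives $Y\le c$.

\paragraph{Second a priori estimate.}
Let $\alpha>0$. We show that, if $\Lambda\ge1$ and
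\begin{equation}\label{hyp}
\|\zeta\|\le\Lambda^{1/\alpha}(1+\|\kappa\|)\quad\text{a.e. in }(t',t''),
\end{equation}
then
\begin{equation}\label{rate}
Y(t'')\le c\,\Lambda\,e^{c\Lambda(t''-t')}\,Y(t').
\end{equation}
Let $P_\Lambda$ be the spectral projection of the Neumann operator $-\Delta$ associated with $[0,\Lambda]$. Put $\mathcal C:=(\eta,P_\Lambda u)$ if $\alpha=1/2$, and $\mathcal C:=0$ otherwise. Define
\[
\mathcal F:=\mathcal E+\mathcal C+K\Lambda(1+\|\varphi\|^2).
\]
Since $|\mathcal C|\le\frac14\|\chi\|^2+c(1+\|\varphi\|^2)$, we can fix $K\ge1/\nu$, independent of $\Lambda$, such that
\begin{equation}\label{equiv}
c^{-1}\big(Y+\Lambda(1+\|\varphi\|^2)\big)\le\mathcal F\le c\Lambda Y.
\end{equation}
We claim that
\begin{equation}\label{claim}
\mathcal C'-(\zeta,\chi)\le\|\nabla\chi\|^2+\frac\ell\gamma\|\nabla\mu\|^2+\Lambda\|\Delta\varphi\|^2+\|f\|^2+c\Lambda\mathcal F.
\end{equation}
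For $\alpha=1$ this follows from $|(\zeta,\chi)|\le c\Lambda Y$. For $\alpha=2/3$ we have $\kappa=u$, and so
\[
|(\zeta,\chi)|\le c\Lambda^{3/2}(1+\|\varphi\|)\|\chi\|
\le c\Lambda\big(\|\chi\|^2+\Lambda(1+\|\varphi\|^2)\big)\le c\Lambda\mathcal F.
\]
For $\alpha=1/2$ we have $\kappa=\chi+u$, and monotonicity gives $-(\zeta,\chi)\le(\zeta,u)$. Furthermore, by \eqref{p1}--\eqref{p2},
\[
\mathcal C'=(f-\zeta,P_\Lambda u)-(\nabla\chi,\nabla P_\Lambda u)-b(\nabla\mu,\nabla P_\Lambda\eta).
\]
Using $\|u-P_\Lambda u\|\le\Lambda^{-1}\|\Delta u\|$ and \eqref{hyp}, we deduce
\[
\mathcal C'-(\zeta,\chi)\le\Lambda(1+\|\kappa\|)\|\Delta u\|+\|f\|\|u\|+\|\nabla\chi\|\|\nabla u\|+b\Lambda^{1/2}\|\nabla\mu\|\|\eta\|,
\]
and \eqref{claim} follows from Young's inequality.

Adding \eqref{I2}, \eqref{claim} and $K\Lambda$ times \eqref{I3}, we arrive at $\mathcal F'\le2\|f\|^2+c\Lambda\mathcal F$. The Gronwall lemma and \eqref{equiv} give \eqref{rate}.

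\paragraph{Third a priori estimate.}
Let $\alpha>0$ and assume \eqref{osg}. We may suppose $g$ unbounded, since otherwise \cite{Col} applies. Choose $c_1$ with $\|\kappa\|\le c_1Y$ and set $\Lambda(y):=(C_Ag(c_1e^y))^\alpha$. Then \eqref{osg} says that $\int_0^\infty dy/\Lambda(y)=\infty$. Define
\[
y_{-1}:=\log Y(0),\qquad y_j:=\inf\{y\ge y_{-1}:\Lambda(y)>2^j\}\quad(j\ge0).
\]
These numbers are independent of $R$ and tend to infinity. Since $\Lambda>2^{j-1}$ on $(y_{j-1},y_j)$,
\begin{equation}\label{div}
\sum_{j\ge0}2^{-j}(y_j-y_{j-1})=\infty.
\end{equation}
Suppose that $\log Y$ reaches $y_n$. For $-1\le j\le n$, let $t_j$ be the first time at which it equals $y_j$. If $y_j>y_{j-1}$, then \eqref{hyp} holds in $(t_{j-1},t_j)$ with $\Lambda=2^j$. Thus \eqref{rate} gives
\[
y_j-y_{j-1}\le c(j+1)+c\,2^j(t_j-t_{j-1}),\qquad0\le j\le n.
\]
Hence the $n$-th partial sum of \eqref{div} is at most $c(1+T)$. This bounds $n$ independently of $R$, and so $Y\le c$.

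\paragraph{Fourth a priori estimate.}
Let $a\ge0$. If $a=1$, then $(\zeta-v,\chi)\ge0$ for every $v\in Au$, and $Au$ is not empty. If $a=0$, then $\zeta\in Au$. In both cases
\begin{equation}\label{four}
-(\zeta,\chi)\le C_A(1+\|u\|)\,g(\|u\|)\,\|\chi\|.
\end{equation}
If $D(\beta)$ is bounded, then $\|u\|\le c$, and the right-hand side is at most $c\|\chi\|$.

In the situation of Theorem \ref{T3}(i) we take $g(r)=(1+r)^{q-1}$. We test $w=-\nu\Delta\varphi+\mathcal W'(\varphi)$ by $\varphi-m_0$, which has zero mean by \eqref{p2}. Since $\mathcal W'(r)(r-m_0)\ge c^{-1}|r|^{q+1}-c$, the H\"older and Poincar\'e inequalities give
\[
c^{-1}\|\varphi\|^{q+1}-c\le(w,\varphi-m_0)\le c\|\nabla w\|\|\varphi\|.
\]
Therefore $\|\varphi\|^q\le c(1+\|\nabla w\|)$. The right-hand side of \eqref{four} is then at most
\[
c(1+\|\nabla\chi\|+\|\nabla\mu\|)\|\chi\|.
\]

In either situation, \eqref{I2} yields $\mathcal E'\le\|f\|^2+cY$. We add a large multiple of \eqref{I3} and apply the Gronwall lemma to get $Y\le c$.

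\paragraph{Conclusion of the proof.}
The first and third estimates prove the first assertion of Theorem \ref{T1}. The fourth proves its second assertion and Theorem \ref{T3}(i).

\section{Blow-up - Switching on a monotone operator}

The next lemma removes a linear monotone operator near the origin and leaves it unchanged far away and on its kernel. The loss of monotonicity is small. The linear dependence of $M/r$ on $G$ is what will give the exact exponent in Theorem \ref{T3}.

\begin{lemma}\label{Lswitch}
Let $L=S+\varrho P$, where $S$ is a bounded skew-symmetric operator in $H$, $P$ is an orthogonal projection and $\varrho\ge0$. Let $G\ge\max\{1,\|S\|+\varrho\}$, $\varepsilon\in(0,1]$, $M>0$ and $r:=\varepsilon M/(4G)$. Then there is a Lipschitz map $\widetilde L:H\to H$ such that $\widetilde L+2\varepsilon I$ is monotone and
\begin{gather*}
\widetilde Lx=0\quad\text{if }\|x\|\le r,\qquad\quad\|\widetilde Lx\|\le17G\|x\|\quad\text{for all }x,\\
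\widetilde Lx=Lx\quad\text{if }\|x\|\ge M\text{ or }Sx=Px=0.
\end{gather*}
\end{lemma}

\begin{proof}
\emph{The skew part.} Define $F=-S$ on $\{\|x\|\le r\}\cup\ker S$, and $F=0$ on $\{\|x\|\ge M\}\cup\ker S$. The two definitions agree on the intersection, which is $\ker S$. For two points in the same set, $(Fx-Fy,x-y)=0$ and $\|Fx-Fy\|\le G\|x-y\|$. In the remaining case we may assume $\|x\|\le r$ and $\|y\|\ge M$, and then
\[
\|Fx-Fy\|\le Gr=\frac{\varepsilon M}4\le\frac\varepsilon2\|x-y\|.
\]
Thus $D:=F+\varepsilon I$ is $2G$-Lipschitz on its domain and satisfies $(Dx-Dy,x-y)\ge\frac\varepsilon2\|x-y\|^2$. It follows that $I-\tau D$ is nonexpansive for $\tau=\varepsilon/(4G^2)$. Applying Kirszbraun's theorem to $I-\tau D$, we extend $D$ to a monotone Lipschitz map on $H$. We extend $F=D-\varepsilon I$ accordingly.

The size of the extension is controlled by monotonicity. Let $\|x\|\le M$ and $v:=Dx\ne0$. The point $y:=x+2Mv/\|v\|$ satisfies $M\le\|y\|\le3M$. Hence $Dy=\varepsilon y$ and $(\varepsilon y-v,v)\ge0$, so that $\|v\|\le3\varepsilon M$. Therefore $\|F\|\le4\varepsilon M=16Gr$ on all of $H$.

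Set $\widetilde S:=S+F$. This map vanishes for $\|x\|\le r$, and equals $S$ on $\ker S$ and for $\|x\|\ge M$. It satisfies $\|\widetilde Sx\|\le(\|S\|+16G)\|x\|$, and $\widetilde S+\varepsilon I=S+D$ is monotone.

\emph{The symmetric part.} Let $\Pi_t$ be the projection onto the closed ball of radius $t\ge0$, and put
\[
\widetilde Px:=Px-\Pi_{t(x)}Px,\qquad t(x):=2r(1-\|x\|/M)^+.
\]
Then $\|\widetilde Px\|\le\|x\|$. We have $\widetilde Px=0$ if $\|x\|\le r$ or $Px=0$, and $\widetilde Px=Px$ if $\|x\|\ge M$. For fixed $t$, the map $P-\Pi_tP=P(I-\Pi_t)P$ is monotone and Lipschitz. Also $\|\Pi_ty-\Pi_{t'}y\|\le|t-t'|$. Hence $\widetilde P$ is Lipschitz and $\widetilde P+(2r/M)I$ is monotone. Since $2\varrho r/M\le\varepsilon/2$, the map $\widetilde L:=\widetilde S+\varrho\widetilde P$ has all the required properties.
\end{proof}

\section{Blow-up - Rotating waves}

In this section $\alpha\in\{1/2,2/3\}$, $f=0$ and $\kappa^*=0$. The potential is zero or is as in Theorem \ref{T3}. Adding a linear function to $\mathcal W$ only shifts $\mu$, so we assume $\mathcal W'(0)=0$. Constants are independent of the parameters $\lambda,\sigma,\omega,R$ introduced below.

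\paragraph{Solutions with compact support.}
Given a smooth real function $U(x,t)$, compactly supported in $\Omega$ with respect to $x$, set
\begin{equation}\label{U}
\begin{gathered}
\varphi=-\Delta U,\qquad\mu=-\partial_tU,\qquad\gamma\chi=\partial_tU+\nu\Delta^2U+\mathcal W'(-\Delta U),\\
\zeta=\Delta\chi-\partial_t(\chi+\ell\varphi),\qquad\kappa=a\chi+b\varphi.
\end{gathered}
\end{equation}
Then \eqref{p1}--\eqref{p3} and \eqref{p5} hold, and only $\zeta=A\kappa$ remains to be arranged. The formulas \eqref{U} are additive for functions $U$ with disjoint supports.

Fix $\psi(x)=(x_1+ix_2)\psi_0(x)$ with $\|\psi\|=1$, where $\psi_0$ is smooth, real, radial and compactly supported in the unit ball. For a ball $B\subset\Omega$ with center $\bar x$ and radius $\lambda^{-1/2}\le1$, let
\[
\Psi(x):=\lambda^{3/4}\psi\big(\lambda^{1/2}(x-\bar x)\big).
\]
The norm $\|\Delta^k\Psi\|$ is a positive constant times $\lambda^k$. Likewise $\|\nabla\Psi\|^2=k_1\lambda$ and $\|\nabla\Delta\Psi\|^2=k_3\lambda^3$, with $k_1,k_3>0$.

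Take $U=\Re(z(t)\Psi)$, where $z'=sz$ and $s=\sigma+i\omega$. Then $\kappa=\widehat\kappa(z)$ and $\zeta=\widehat\zeta(z)$, with
\begin{equation}\label{maps}
\widehat\kappa(z):=\Re(zX)+a\,n(z),\qquad
\widehat\zeta(z):=\Re(zZ)+\Delta n(z)-Dn(z)[sz].
\end{equation}
Here $n(z):=\gamma^{-1}\mathcal W'(-\Re(z\Delta\Psi))$, $Dn$ is its real differential with respect to $z$, and
\[
\Theta:=\gamma^{-1}(s+\nu\Delta^2)\Psi,\qquad X:=a\Theta-b\Delta\Psi,\qquad Z:=(\Delta-s)\Theta+\ell s\Delta\Psi.
\]

\paragraph{Cells.}
Let $\sigma\ge1$, $G\ge\max\{\lambda,|s|\}$, $R\in[1,\infty]$ and $d\ge1$. We call $(B,s)$ a \emph{cell} with rate $\sigma$, gain $G$, range $R$ and factor $d$ if, for all $|z|,|z'|\le R$,
\begin{equation}\label{cell}
\|\widehat\kappa(z)-\widehat\kappa(z')\|\ge d|z-z'|,\qquad
\widehat\zeta(z)=(L+3I+E)\big(\widehat\kappa(z)\big).
\end{equation}
In this formula $L=S+\varrho P$ must be an operator in $L^2(B)$ of the form considered in Lemma \ref{Lswitch}, with $\|S\|+\varrho\le G$. The map $E:L^2(B)\to L^2(B)$ must be $\frac12$-Lipschitz, with $E(0)=0$.

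\begin{lemma}\label{Lcell}
There is $c>0$ such that, for all sufficiently large $\sigma$, every ball in $\Omega$ of radius $\sigma^{-1/4}$ contains a cell with rate $\sigma$ and the following parameters.
\begin{itemize}
\item[\rm(i)] If $\mathcal W=0$: $\ G=c\,\sigma^{1/\alpha}$, $R=\infty$ and $d=1$.
\item[\rm(ii)] In the setting of Theorem \ref{T3}: any prescribed $R\in[1,\infty)$, with
\[
G=c\,\sigma^{2q+2}R^{q-1},\qquad d=c^{-1}\sigma^{2q+2}R^{q-1}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: linear algebra.} Let $\phi$ be the angle around the vertical axis through $\bar x$. The functions $\Delta^k\Psi$, and hence $X$ and $Z$, satisfy $\partial_\phi v=iv$. For two such functions $\int v_1v_2=0$, so that $(\Re v_1,\Re v_2)=\frac12\Re(v_1,v_2)$, with the Hermitian product on the right.

Suppose $X\ne0$, and let $Z'$ be either $Z$ or $Z+i\omega X$. Set
\[
\theta:=\frac{\Re(Z,X)}{\|X\|^2}=\frac{\Re(Z',X)}{\|X\|^2}.
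\]
Let $P$ be the orthogonal projection onto the plane $\{\Re(zX):z\in\mathbb C\}$. On this plane define $N\Re(zX):=\Re(z(Z'-\theta X))$. Then $(Nx,x)=0$ and $\|N\|\le\|Z'\|/\|X\|$. The operator $S':=NP-((I-P)NP)^*$ coincides with $N$ on the plane. It is skew-symmetric, because $(S'x,x)=(NPx,Px)=0$. Thus
\begin{equation}\label{alg}
\Re(zZ')=L'\Re(zX),\qquad L':=S'+(\theta-3)P+3I,\qquad\|S'\|+|\theta|\le\frac{3\|Z'\|}{\|X\|}.
\end{equation}

\emph{Step 2: the case $\alpha=2/3$.} Take $\lambda=\sigma^{1/2}$ and $s=\hat s\lambda^2$, where $\hat s=1$ if $b<0$ and $\hat s=1+iK$ if $b>0$. We have $X=-b\Delta\Psi$ and $Z=-\gamma^{-1}s(s+\nu\Delta^2)\Psi+O(\lambda^3)$ in $L^2$. Hence
\[
\Re(Z,X)=-\frac b\gamma\,\lambda^5\,\Re\big(k_1\hat s^2+\nu k_3\hat s\big)+O(\lambda^4).
\]
The coefficient of $\lambda^5$ is positive for both signs of $b$, once $K$ is fixed large enough. For large $\lambda$ we therefore have $\theta\ge3$, $\|X\|\ge\sqrt2$ and $\|Z\|/\|X\|\le c\lambda^3=c\sigma^{3/2}$. Now \eqref{alg} with $Z'=Z$ proves (i), with $S=S'$, $\varrho=\theta-3$ and $E=0$.

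\emph{Step 3: the case $\alpha=1/2$.} Here $a=1$ and $\delta<0$. A direct computation gives
\[
Z+sX=\gamma^{-1}\big(\delta s\Delta\Psi+\nu\Delta^3\Psi\big).
\]
Define $\lambda$ by $4\sigma=|\delta|k_1\lambda$, so that $\lambda^{-1/2}\le\sigma^{-1/4}$ for large $\sigma$. Let $\omega\ge K\lambda^2$. Uniformly in $\lambda\ge1$ and $\omega$, we have in $L^2$
\[
\frac{\gamma X}s=\Psi+O(1/K),\qquad
\frac{\gamma(Z+sX)}{s\lambda}=\frac\delta\lambda\Delta\Psi+O(1/K).
\]
It follows that $\theta+\sigma=\lambda(|\delta|k_1+O(1/K))$. We fix $K$ so large that
\begin{equation}\label{est}
2\sigma\le\theta\le4\sigma,\qquad\|X\|\ge\frac\omega{2\gamma},\qquad\|Z+i\omega X\|\le c\lambda\|X\|.
\end{equation}
If $\mathcal W=0$, we take $\omega=K\lambda^2$. Then $\|Z\|/\|X\|\le c\sigma^2$, and (i) follows as in Step 2.

\emph{Step 4: polynomial potentials.} We keep the setting of Step 3, but take
\[
\omega:=\lambda^{2q+2}R^{q-1},\qquad Z':=Z+i\omega X.
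\]
For large $\lambda$, \eqref{alg} and \eqref{est} give $\|S'\|+\|L'\|\le c\lambda$.

Let $\mathcal R$ be equal to $\partial_\phi$ on the functions in $L^2(B)$ that are trigonometric polynomials of degree at most $q$ in $\phi$, and zero on their orthogonal complement. It is skew-symmetric with norm $q$. Moreover $\mathcal R\Re(zX)=\Re(izX)$ and $\mathcal Rn(z)=Dn(z)[iz]$. So \eqref{maps} and \eqref{alg} give
\[
\widehat\zeta(z)=(L'-\omega\mathcal R)\widehat\kappa(z)+h(z),\qquad
h(z):=\Delta n(z)-\sigma Dn(z)[z]-L'n(z).
\]

The maps $n$ and $h$ are polynomials in $\Re z$ and $\Im z$, of degree at most $q$ and without constant term. We have $|\Delta\Psi|\le c\lambda^{7/4}$, and each further space derivative costs a factor $c\lambda^{1/2}$. Hence their coefficients have norm at most $c\lambda^{2q+1}$ in $L^2(B)$. On $\{|z|\le R\}$ both maps are therefore Lipschitz with constant $c\lambda^{2q+1}R^{q-1}=c\,\omega/\lambda$.

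For $\lambda$ large, independently of $R$, \eqref{est} now gives
\[
\|\widehat\kappa(z)-\widehat\kappa(z')\|\ge\Big(\frac{\|X\|}{\sqrt2}-\frac{c\,\omega}\lambda\Big)|z-z'|\ge\frac\omega{4\gamma}|z-z'|.
\]
Thus $E(\widehat\kappa(z)):=h(z)$, $|z|\le R$, defines a map with $E(0)=0$ and Lipschitz constant at most $c/\lambda\le1/2$. We extend it by Kirszbraun's theorem. This proves (ii), with $S=S'-\omega\mathcal R$ and $\varrho=\theta-3$.
\end{proof}

\section{Blow-up - Construction of the feedback}

We first check that a blowing-up solution excludes any other one. The estimate is of the same type as that of \cite[Section 7]{Col}.

\begin{lemma}\label{Luniq}
If $A:H\to H$ is Lipschitz continuous on bounded sets, then $\chi$ and $\varphi$ are uniquely determined by the data, on any interval $[0,T']$ on which a solution exists.
\end{lemma}

\begin{proof}
Let $\bar\eta$ and $\bar\varphi$ be the differences of $\chi+\ell\varphi$ and of $\varphi$ for two solutions. Both solutions are bounded in $H$, and $\bar\varphi$ has zero mean. Let $\mathcal N$ be the inverse of the Neumann operator $-\Delta$ on functions with zero mean. We test the differences of \eqref{p1} and \eqref{p2} by $\bar\eta$ and $\mathcal N\bar\varphi$, respectively. As $\beta$ is monotone, we get
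\begin{gather*}
\frac12\frac d{dt}\|\bar\eta\|^2\le\frac{\ell^2}4\|\nabla\bar\varphi\|^2+c\big(\|\bar\eta\|^2+\|\bar\varphi\|^2\big),\\
\frac12\frac d{dt}\|\nabla\mathcal N\bar\varphi\|^2+\nu\|\nabla\bar\varphi\|^2\le c\big(\|\bar\eta\|^2+\|\bar\varphi\|^2\big).
\end{gather*}
Add $\ell^2/\nu$ times the second inequality to the first, and use $\|\bar\varphi\|^2\le\|\nabla\mathcal N\bar\varphi\|\|\nabla\bar\varphi\|$. The Young inequality and the Gronwall lemma give $\bar\eta=\bar\varphi=0$.
\end{proof}

In the next lemma the assumptions of Section 6 are in force. The number $\tau_j$ will be the time left before blow-up when the $j$-th wave starts.

\begin{lemma}\label{Lglue}
Let $(B_0,s_0)$ be a cell with range at least $2$. For all large $j$, let $(B_j,s_j)$ be cells with parameters $\sigma_j\ge2^j$, $G_j$, $R_j$, $d_j$, all the balls being disjoint. Let $\tau_j\searrow0$, and set
\begin{equation}\label{Mr}
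M_{j+1}:=d_jG_j^{-9}e^{\sigma_j(\tau_j-\tau_{j+1})},\qquad r_j:=\frac{M_j}{2^{j+2}G_j}.
\end{equation}
Assume that $r_j\to\infty$ and that, for large $j$,
\begin{equation}\label{cond}
\sigma_j(\tau_j-\tau_{j+1})\ge1,\qquad G_j^{-9}e^{\sigma_j\tau_j}\le R_j.
\end{equation}
Then there are an explosive operator $A$ and a constant $C$ such that
\begin{equation}\label{bound}
\|Ax\|\le C\|x\|\Big(1+\sum_{j:\ r_j<\|x\|}G_j\Big)\quad\text{for all }x\in H.
\end{equation}
\end{lemma}

\begin{proof}
\emph{The solution.} Choose $m\ge1$ so large that the hypotheses hold for $j\ge m$, and that $T^*:=\tau_m$ satisfies $T^*<T$ and $e^{\sigma_0T^*}\le2$. One more largeness condition on $m$ appears below. Fix a smooth function $\Phi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $j\ge m$ put
\[
t_j:=T^*-\tau_j,\qquad z_j(t):=G_j^{-9}e^{s_j(t-t_j)},\qquad
U_j:=\Phi\big(\sigma_j(t-t_j)\big)\Re\big(z_j(t)\Psi_j\big).
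\]
Let $U_0:=\Re(e^{s_0t}\Psi_0)$ and $U:=U_0+\sum_{j\ge m}U_j$. On compact subintervals of $[0,T^*)$ the sum is finite, so $U$ is smooth. We define $\chi,\varphi,\mu,\kappa,\zeta$ from $U$ by \eqref{U}, and $\kappa_j,\zeta_j$ from $U_j$ in the same way. Then $\kappa=\sum\kappa_j$ and $\zeta=\sum\zeta_j$.

By \eqref{cond}, $|z_j|\le R_j$ up to time $T^*$, and the $j$-th cutoff equals $1$ from time $t_{j+1}$ on. Thus \eqref{cell} gives
\begin{equation}\label{low}
\|\kappa(t)\|\ge\|\kappa_j(t)\|\ge d_j|z_j(t)|\ge M_{j+1}\quad\text{for }t_{j+1}\le t<T^*.
\end{equation}
Since $M_j\ge r_j\to\infty$, we have $\|\kappa(t)\|\to\infty$ as $t\nearrow T^*$.

\emph{The errors due to the cutoffs.} Let $L_j$ and $E_j$ be the maps in \eqref{cell} for the $j$-th cell. They act on $H$ by restriction to $B_j$ and extension by zero. Put
\[
h_j(t):=\zeta_j(t)-(L_j+3I+E_j)(\kappa_j(t)),\qquad0\le t<T^*.
\]
Then $h_0=0$. For $j\ge m$, the function $h_j$ is continuous and vanishes outside $(t_j,t_j+1/\sigma_j)$.

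On that interval, every space-time derivative of $U_j$ of order $k\le7$ is bounded by $cG_j^{k+1-9}$, because $\lambda_j,|s_j|\le G_j$. The functions $\partial_t\zeta_j$ and $\partial_t\kappa_j$ are fixed polynomials, without constant term, in the derivatives of $U_j$ of order at most $7$ and $5$, respectively. Hence
\[
\|\partial_t\zeta_j\|\le cG_j^{-1},\qquad\|\partial_t\kappa_j\|\le cG_j^{-3}
\]
there. So $h_j$ is Lipschitz on $[0,T^*)$ with constant $c/G_j\le c\,2^{-j}$, where $c$ is independent of $j$ and $m$. We take $m$ so large that $h:=\sum h_j$ is $\frac12$-Lipschitz. Note that $h(0)=0$.

The wave in $B_0$ lets us read the time from the state. Indeed, by \eqref{cell},
\[
\|\kappa(t)-\kappa(t')\|\ge|e^{s_0t}-e^{s_0t'}|\ge|t-t'|,\qquad\|\kappa(t)\|\ge e^{\sigma_0t}>t.
\]
Therefore the rules $F(0):=0$ and $F(\kappa(t)):=h(t)$ define a $\frac12$-Lipschitz map. We extend it to $H$ by Kirszbraun's theorem.

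\emph{The operator.} Since the balls are disjoint, $E:=E_0+\sum_{j\ge m}E_j$ is well defined and $\frac12$-Lipschitz on $H$, with $E(0)=0$. For $j>m$, let $\widetilde L_j$ be given by Lemma \ref{Lswitch} with $L=L_j$, $G=G_j$, $M=M_j$ and $\varepsilon=2^{-j}$. The corresponding inner radius is $r_j$. Define
\[
A:=3I+E+F+L_0+L_m+\sum_{j>m}\widetilde L_j.
\]
As $r_j\to\infty$, only finitely many terms are nonzero on a bounded set. Thus $A$ is Lipschitz on bounded sets, $A(0)=0$, and \eqref{bound} holds. Moreover,
\[
(Ax-Ay,x-y)\ge\Big(3-\frac12-\frac12-\sum_{j>m}2^{1-j}\Big)\|x-y\|^2\ge\|x-y\|^2.
\]

Finally, let $j>m$. For $t\le t_j$ the function $\kappa(t)$ vanishes in $B_j$. For $t\ge t_j$ we have $\|\kappa(t)\|\ge M_j$ by \eqref{low}. In both cases $\widetilde L_j\kappa(t)=L_j\kappa(t)$. Summing over $j=0$ and $j\ge m$, we conclude that
\[
A\kappa(t)=\sum_j(L_j+3I+E_j)(\kappa_j(t))+h(t)=\zeta(t).
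\]
This is \eqref{p4}, so $A$ is explosive.
\end{proof}

In both applications of this lemma the radii $\sigma_j^{-1/4}$ are summable. We can therefore fix one small cell $(B_0,s_0)$ by Lemma \ref{Lcell} and, for large $j$, place disjoint balls with these radii along a segment in $\Omega\setminus\overline{B_0}$.

\paragraph{Proof of Theorem \ref{T2}.}
Since \eqref{osg} fails, $\alpha>0$ and $g$ is unbounded.

Let $\alpha=1$. The function $\widetilde g(r):=\int_{r-1}^rg(s^+)\,ds$ is nondecreasing and locally Lipschitz, with $g((r-1)^+)\le\widetilde g(r)\le g(r)$. Hence $Ax:=\widetilde g(\|x\|)x$ is strongly monotone, is Lipschitz on bounded sets, and belongs to $\mathcal M(g)$. Take $\varphi=0$, $\chi$ constant in space, and $\mu=-\gamma\chi$. As $a<0$, the system reduces to $r'=|a|\,r\,\widetilde g(r)$ for $r=\|\kappa\|$. Its solutions with $r(0)>0$ blow up at time $|a|^{-1}\int_{r(0)}^\infty dr/(r\widetilde g(r))$, which is less than $T$ if $r(0)$ is large. To have a $C^\infty$ solution, we use in place of $\widetilde g$ the average $\int g((r-s)^+)k(s)\,ds$, where $k\ge0$ is smooth, supported in $(0,1)$ and of integral one. This function is smooth and has all the properties just listed.

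Now let $\alpha\in\{1/2,2/3\}$. We use Lemma \ref{Lcell}(i) with $\sigma_j=2^j$, so that $G_j=c\,2^{j/\alpha}$, $d_j=1$ and $R_j=\infty$. Put $y_j:=\inf\{y\ge0:g(e^y)^\alpha\ge2^j\}$. Then
\begin{equation}\label{sum}
\sum_j2^{-j}y_j=\int_0^\infty\sum_{j:\ y<y_j}2^{-j}\,dy\le\int_0^\infty\frac{2\,dy}{g(e^y)^\alpha}<\infty.
\end{equation}
Choose
\[
r_j:=e^{y_j+j},\qquad M_j:=2^{j+2}G_jr_j,\qquad\tau_j:=\sum_{k\ge j}2^{-k}\log\big(G_k^9M_{k+1}\big).
\]
The last series converges by \eqref{sum}, since $\log(G_k^9M_{k+1})=y_{k+1}+O(k)$. Relations \eqref{Mr} and \eqref{cond} hold and $r_j\to\infty$, so Lemma \ref{Lglue} gives an explosive operator $A$. If $r_j<\|x\|$, then $2^{j/\alpha}\le g(\|x\|)$. The geometric sum in \eqref{bound} is thus at most $c\,g(\|x\|)$, and $A\in\mathcal M(g)$.\hfill$\square$

\paragraph{Proof of Theorem \ref{T3}(ii).}
We use Lemma \ref{Lcell}(ii) with $\sigma_j=j!$ and $R_j=e^{j^2}$. Both $\log G_j$ and $\log d_j$ are equal to $(q-1)j^2+O(j\log j)$. Set
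\[
\tau_j:=\sigma_j^{-1}\log\big(G_j^9R_j\big).
\]
Then $\sigma_j\tau_j=(9q-8)j^2+O(j\log j)$ and $\sigma_j\tau_{j+1}=O(j)$. Hence $\tau_j\searrow0$ and \eqref{cond} holds for large $j$. By \eqref{Mr},
\[
\log M_{j+1}=\log d_j+\log R_j-\sigma_j\tau_{j+1}=qj^2+O(j\log j),
\]
and consequently $\log r_j=j^2+O(j\log j)$. Lemma \ref{Lglue} provides an explosive operator $A$, which does not depend on $p$.

For every $p>q$, these asymptotics give $\sum_{k\le j}G_k\le C_p\,r_j^{p-1}$ for all $j$. If the sum in \eqref{bound} is not empty, we apply this to the largest $j$ with $r_j<\|x\|$. We obtain $\|Ax\|\le C_p(1+\|x\|)^p$, after enlarging $C_p$.\hfill$\square$

\end{document}
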